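# A SHORT PROOF OF STEIN'S KERNEL APPROXIMATION TO THE KRIGING PREDICTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary process in the plane, observed with error, whose covariance function has principal irregular term proportional to $|x|^2\log|x|$. Stein (1991, *Ann. Inst. Statist. Math.*, **43**, 61–75) found the asymptotic mean square error of kernel predictors with even, exponentially decaying kernels when the sites are nearly uniform on the scale of the bandwidth. He also showed that a Kelvin function is the best such kernel. This paper gives a short proof under the same hypotheses, correcting misprinted powers of the design density. Averaging over a moving square converts all the required sums to integrals at once, and the Kelvin function is obtained by completing a square. Under an additional condition on the spectral density, the Kelvin function predictor is shown to be asymptotically optimal among all linear predictors.

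*Key words and phrases:* Kriging, thin plate spline, equivalent kernel, Kelvin function, discrepancy.

## 1. Introduction

A kriging predictor is a weighted sum of observations whose weights solve a large linear system. When the observations are dense, it is natural to approximate the weights by the values of a single rescaled kernel. Silverman (1984) did this for smoothing splines in one dimension. Stein (1991) treated the model in two dimensions that corresponds to the order 2 thin plate smoothing spline. His main result, Proposition 4.1 of that paper, gives the asymptotic mean square error of a kernel predictor for locally nearly uniform sites, and a Kelvin function minimizes the resulting expression. Later work on equivalent kernels for kriging includes Sollich and Williams (2005), Furrer and Nychka (2007) and Kleiber and Nychka (2015). I know of no other proof of Stein's proposition.

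The original argument has two laborious parts. First, several single sums and one double sum must be replaced by integrals, one of them with an error small enough to absorb a logarithmic factor. That sum is treated by a partition into squares and a four-term decomposition, and the others are left to analogous arguments. Second, the Kelvin function is verified to solve an integral equation, using integral tables and a long calculation that is not displayed.

Here the first part is replaced by one observation. The density of sites in a small moving square is constant up to a small error, so Fubini's theorem evaluates every sum, single or double, with a rate. The second part is replaced by a Fourier identity that follows from scaling. No result of Stein (1991) is used, and the only special function theory required is a few standard formulas for Bessel functions.

The ingredients have precedents. The expansion of the variance in Section 4 is Stein's, written in terms of a signed measure. Bounds on the integration error of a continuous function in terms of discrepancy are classical (Proinov (1988)). Smoothing an empirical measure, at a cost proportional to the smoothing width, is a standard device; see, for example, Divol (2021). The Fourier identity is a case of the spectral representation of generalized covariance functions (Matheron (1973)), and the view of an equivalent kernel as a Wiener filter is explained by Sollich and Williams (2005).

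Section 2 describes the model and Section 3 solves the continuous prediction problem. Section 4 proves Stein's proposition and the optimality of the Kelvin function among kernels, using the moving square estimate proved in the Appendix. Section 5, which is not needed for these results, gives a spectral condition for optimality among all linear predictors.

## 2. The model and the kernel predictor

We observe $y(x_j)=z(x_j)+e_j$ at nonrandom sites $x_1,\dots,x_n\in\mathbb R^2$, which may depend on $n$. The errors have mean zero and variance $\theta_0>0$, and are uncorrelated with each other and with $z(\cdot)$. Let $G(x)=|x|^2\log|x|$, with $G(0)=0$. The process $z(\cdot)$ is stationary, with constant mean and covariance function

$$K(x)=\theta_1\{b_0-b_1|x|^2+G(x)+r(x)\},\qquad r(x)=O(|x|^{2+\epsilon})\ \text{ as } x\to0, \tag{2.1}$$

where $\theta_1>0$ and $\epsilon>0$. Since $K$ is bounded, the estimate for $r$ in fact holds uniformly on $\mathbb R^2$.

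Given a kernel $h$ and a scale $c_n>0$, put $w_j=c_nx_j$. The kernel predictor of $z(0)$ is

$$\hat z_n=\frac{c_n^2}{nH_n}\sum_{j=1}^n h(w_j)y(x_j),\qquad H_n=\frac{c_n^2}{n}\sum_{j=1}^n h(w_j). \tag{2.2}$$

Its weights sum to one, so its mean square error is $v_n=\operatorname{var}(z(0)-\hat z_n)$.

## 3. The continuous prediction problem

For a signed measure $\nu$ on $\mathbb R^2$, write

$$\mathcal E(\nu)=\iint G(x-x')\,\nu(dx)\,\nu(dx').$$

Call $f\in L^2(\mathbb R^2)$ *admissible* if

$$\int|f(x)|\{1+|x|^2\log(2+|x|)\}\,dx<\infty,\qquad \int f(x)\,dx=1,\qquad\int xf(x)\,dx=0 .$$

With $\delta_0$ the unit mass at the origin, let

$$B(f)=\mathcal E(f\,dx-\delta_0)=\iint f(x)f(x')G(x-x')\,dx\,dx'-2\int f(x)G(x)\,dx .$$

Suppose a process with generalized covariance function $\theta_1G$ is observed everywhere in white noise of intensity $\theta_0$. Predicting its value at the origin with an admissible weight function $f$ gives the error variance

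$$V(f)=\theta_0\int f(x)^2dx+\theta_1B(f).$$

Write $\hat f(\omega)=\int e^{-i\omega\cdot x}f(x)\,dx$, and define

$$k(x)=\frac1{4\pi^2}\int\frac{e^{i\omega\cdot x}}{1+|\omega|^4}\,d\omega=\frac1{2\pi}\int_0^\infty\frac{tJ_0(t|x|)}{1+t^4}\,dt=-\frac1{2\pi}\operatorname{kei}(|x|). \tag{3.1}$$

The last equality is the imaginary part, at $b=e^{i\pi/4}$, of

$$\int_0^\infty \frac{tJ_0(st)}{t^2+b^2}\,dt=K_0(bs)\qquad(s>0,\ \operatorname{Re}b>0),$$

since $\operatorname{kei}(s)=\operatorname{Im}K_0(e^{i\pi/4}s)$ (Abramowitz and Stegun (1965), 11.4.44 and 9.9.2).

The first integral in (3.1) shows that $k$ is even and continuously differentiable, with $k(0)=1/8$. Both $k$ and its gradient decay exponentially, because $K_0'=-K_1$, and $K_0(\zeta)$ and $K_1(\zeta)$ are asymptotic to $\{\pi/(2\zeta)\}^{1/2}e^{-\zeta}$ as $\zeta\to\infty$ along $\arg\zeta=\pi/4$ (ibid., 9.6.27 and 9.7.2). Hence $\hat k(\omega)=(1+|\omega|^4)^{-1}$ and $k$ is admissible.

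PROPOSITION 3.1. *Every admissible $f$ has $B(f)>0$ and*

$$V(f)\ge(\pi\theta_0\theta_1/8)^{1/2}.$$

*Equality holds if and only if $f(x)=\eta^{-1/2}k(\eta^{-1/4}x)$ almost everywhere, where $\eta=\theta_0/(8\pi\theta_1)$.*

PROOF. For a constant $\kappa$,

$$\int\Big\{\cos(\omega\cdot x)-1+\tfrac12(\omega\cdot x)^2I_{\{|\omega|\le1\}}\Big\}\frac{d\omega}{|\omega|^4}=\kappa|x|^2+\frac\pi2G(x). \tag{3.2}$$

To see this, rotate $x$ onto the first axis and substitute $\xi=|x|\omega$. This extracts a factor $|x|^2$ and moves the cutoff to $|\xi|\le|x|$. Moving the cutoff back to $1$ contributes $\frac12\int_0^{2\pi}\cos^2\phi\,d\phi\int_1^{|x|}dt/t=\frac\pi2\log|x|$.

Replace $x$ by $x-x'$ in (3.2) and integrate against $\nu(dx)\nu(dx')$, where $\nu=f\,dx-\delta_0$. Fubini's theorem applies because the integrand in (3.2) is nonnegative for $|\omega|\le1$ and at most $2|\omega|^{-4}$ in modulus elsewhere. As $\nu$ has zero mass and zero first moment, the constant and quadratic terms vanish, leaving

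$$B(f)=\frac2\pi\int\frac{|1-\hat f(\omega)|^2}{|\omega|^4}\,d\omega .$$

This is positive, since $\hat f$ tends to zero at infinity. With $q=\eta|\omega|^4$, Plancherel's theorem and completion of the square give

$$V(f)=\frac{\theta_0}{4\pi^2}\int\Big\{|\hat f|^2+\frac{|1-\hat f|^2}{q}\Big\}d\omega
=\frac{\theta_0}{4\pi^2}\int\Big\{\frac1{1+q}+\frac{1+q}q\Big|\hat f-\frac1{1+q}\Big|^2\Big\}d\omega .$$

The minimum is attained exactly when $\hat f=1/(1+q)$, and it equals $\theta_0\eta^{-1/2}k(0)=(\pi\theta_0\theta_1/8)^{1/2}$. □

Thus the Kelvin function gives the best linear unbiased predictor in the continuous problem, which recovers equations (3.3) and (3.4) of Stein (1991).

## 4. The mean square error of a kernel predictor

The sites are required to have approximately a constant density $p_0>0$ near the origin. For $Q_n=[-M_n,M_n]^2$ and $w=(u,v)$, let

$$D_n=\sup_{w\in Q_n}\Big|\frac{c_n^2}{n}\sum_{j=1}^nI_{\{(-M_n,-M_n)\le w_j\le w\}}-p_0(u+M_n)(v+M_n)\Big|,$$

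where the inequalities are coordinatewise. The condition is that, for some sequence $M_n$,

$$\liminf\frac{\log M_n}{\log n}>0\qquad\text{and}\qquad D_n=o((\log n)^{-3/2}). \tag{4.1}$$

PROPOSITION 4.1 (Stein (1991)). *Suppose that (2.1) and (4.1) hold, $c_n\to\infty$ and $c_nn^{-1/2}\to0$. Let $h$ be even with $\int h=1$, and let $h$ and its first partial derivatives be bounded and decay exponentially. Then $H_n\to p_0$ and*

$$v_n\sim\frac{\theta_0c_n^2}{np_0}\int h(x)^2dx+\frac{\theta_1}{c_n^2}\Big\{\iint h(x)h(x')G(x-x')\,dx\,dx'-2\int h(x)G(x)\,dx\Big\}. \tag{4.2}$$

In Stein's equation (4.6), the three integrals in (4.2) are printed with the factors $p_0$, $p_0^2$ and $p_0$ in place of $p_0^{-1}$, $1$ and $1$. Those factors arise if $H_n$ is replaced by $1$ rather than by its limit $p_0$. The two formulas agree when $p_0=1$, and the optimal kernel and minimum error that he goes on to state are those implied by (4.2).

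PROOF. Put

$$\mu_n=\frac{c_n^2}{np_0}\sum_{j=1}^n\delta_{w_j},\qquad a_n=\max(D_n,n^{-1})^{1/3}=o((\log n)^{-1/2}).$$

Call a function $f$ on $\mathbb R^d$ *regular* if

$$f^*(x)=|f(x)|+\sup_{0<|w-x|\le2}\frac{|f(w)-f(x)|}{|w-x|}$$

is bounded and decays faster than every power of $|x|$. The Appendix shows that, for regular $f$ on $\mathbb R^2$ and on $\mathbb R^4$ respectively,

$$\int f\,d\mu_n=\int f\,dx+O(a_n),\qquad\iint f\,d\mu_n\,d\mu_n=\iint f\,dx\,dx'+O(a_n). \tag{4.3}$$

By the mean value theorem, $h$ is regular. Since $G$ is continuously differentiable and $G$ and its gradient grow polynomially, so are

$$h^2,\qquad hG,\qquad h(w)h(w')G(w-w'),\qquad (1+|w|)^{2+\epsilon}|h(w)|$$

and the coordinates of $wh(w)$.

In particular, $H_n/p_0=\int h\,d\mu_n\to1$. The weights in (2.2), together with a weight $-1$ at the origin, form the signed measure $\nu_n=(p_0/H_n)h\mu_n-\delta_0$, which has total mass zero. By (4.3) and the evenness of $h$,

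$$\mathcal E(\nu_n)\to B(h),\qquad m_n:=\int w\,d\nu_n=O(a_n),\qquad\int(1+|w|)^{2+\epsilon}d|\nu_n|=O(1). \tag{4.4}$$

The mean square error is exactly

$$v_n=\frac{\theta_0c_n^2}{np_0}\Big(\frac{p_0}{H_n}\Big)^2\int h^2d\mu_n+\iint K\Big(\frac{w-w'}{c_n}\Big)\nu_n(dw)\,\nu_n(dw'). \tag{4.5}$$

By (4.3), the first term is asymptotic to the first term of (4.2). For the second, (2.1) gives, uniformly in $x$,

$$K(x/c_n)=\theta_1b_0+\theta_1c_n^{-2}\big\{G(x)-(b_1+\log c_n)|x|^2+O(c_n^{-\epsilon}|x|^{2+\epsilon})\big\}.$$

Against $\nu_n\times\nu_n$, the constant integrates to zero and $|w-w'|^2$ integrates to $-2|m_n|^2$. Using $|w-w'|\le(1+|w|)(1+|w'|)$ and (4.4) for the remainder, the second term of (4.5) equals

$$\theta_1c_n^{-2}\big\{\mathcal E(\nu_n)+2(b_1+\log c_n)|m_n|^2+O(c_n^{-\epsilon})\big\}=\theta_1c_n^{-2}\{B(h)+o(1)\},$$

because $\log c_n=O(\log n)$ and $a_n^2\log n\to0$. Finally, $B(h)>0$ by Proposition 3.1. Both terms of (4.2) are therefore positive, and the two asymptotic equivalences may be added. □

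COROLLARY 4.1. *Assume (2.1), and let $h$ be as in Proposition 4.1. For every sequence $c_n$ for which (4.1) holds,*

$$\liminf n^{1/2}v_n\ge\Big(\frac{\pi\theta_0\theta_1}{8p_0}\Big)^{1/2}. \tag{4.6}$$

*If (4.1) holds for $c_n=(np_0/\eta)^{1/4}$, then with this $c_n$ and $h(x)=-\operatorname{kei}(|x|)/(2\pi)$, the sequence $n^{1/2}v_n$ converges to the right side of (4.6).*

PROOF. The two conditions on $c_n$ in Proposition 4.1 follow from (4.1). Taking $w=(M_n,M_n)$ gives $c_n^2\ge4p_0M_n^2-D_n\to\infty$. For fixed $s>0$, the number of $w_j$ in $(0,s]^2$, multiplied by $c_n^2/n$, tends to $p_0s^2>0$. Hence $\limsup c_n^2/n\le p_0s^2$, and $s$ is arbitrary.

The right side of (4.2) is $V(h)$ with $\theta_0$ and $\theta_1$ replaced by $\theta_0c_n^2/(np_0)$ and $\theta_1/c_n^2$. These have product $\theta_0\theta_1/(np_0)$, and the corresponding value of $\eta$ is $\eta c_n^4/(np_0)$. Proposition 3.1 gives both assertions. □

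The optimal predictor in the corollary is the one in Stein's equation (4.9). He states the lower bound for arbitrary $c_n$, and it must be understood that (4.1) holds at the scale being used. Indeed, summing the integer translates of the covariance function $2\theta_1|x|K_1(|x|)$ gives a periodic covariance function of the form (2.1). Place about half the sites on a regular grid in $[-1/2,1/2]^2$ and the rest at $(1,0)$. Then (4.1) holds with $p_0=1/2$, $M_n=n^{1/8}$ and $c_n$ proportional to $n^{1/4}$. Yet $c_n=1$, with a kernel supported near $\pm(1,0)$, averages the observations at $(1,0)$ and gives $v_n=O(n^{-1})$.

## 5. Comparison with the optimal linear predictor

Stein (1991) asked for conditions under which the Kelvin function predictor is asymptotically optimal among all linear predictors. The example just given shows that something beyond (2.1) is needed. A sufficient condition follows from (4.3) and the usual duality between prediction variance and worst case error in a reproducing kernel Hilbert space (see Kanagawa *et al.* (2018), Section 3.4).

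PROPOSITION 5.1. *Suppose that (2.1) holds and that (4.1) holds for $c_n=(np_0/\eta)^{1/4}$. Suppose also that $K(x)=\int e^{i\omega\cdot x}S(\omega)\,d\omega$, where*

$$\inf_\omega\,(1+|\omega|)^4S(\omega)>0\qquad\text{and}\qquad\lim_{|\omega|\to\infty}|\omega|^4S(\omega)=2\theta_1/\pi .$$

*Then*

$$\inf_{\lambda_1,\dots,\lambda_n}\operatorname{var}\Big(z(0)-\sum_{j=1}^n\lambda_jy(x_j)\Big)\sim\Big(\frac{\pi\theta_0\theta_1}{8np_0}\Big)^{1/2},$$

*and the Kelvin function predictor attains this value asymptotically.*

PROOF. Corollary 4.1 gives the upper bound. For any weights, put $T(\omega)=1-\sum\lambda_je^{i\omega\cdot x_j}$, so that the error variance is $\sigma^2=\theta_0\sum\lambda_j^2+\int|T|^2S\,d\omega$. By (3.1),

$$\frac18=k(0)=\sum\lambda_jk(w_j)+\frac1{(2\pi c_n)^2}\int T(\omega)\,\hat k(\omega/c_n)\,d\omega .$$

The Cauchy–Schwarz inequality gives $1/64\le\sigma^2A_n$, where

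$$A_n=\frac1{\theta_0}\sum k(w_j)^2+\frac{c_n^2}{(2\pi)^4}\int\frac{\hat k(\xi)^2}{c_n^4S(c_n\xi)}\,d\xi$$

does not depend on the weights. Apply (4.3) and Plancherel's theorem to the sum, noting that $np_0/(\theta_0c_n^2)=c_n^2/(8\pi\theta_1)$. The integrand is dominated by a multiple of $(1+|\xi|)^4\hat k(\xi)^2$, so dominated convergence applies to the integral. Thus

$$A_n\sim\frac{c_n^2}{8\pi\theta_1}\cdot\frac1{4\pi^2}\int(1+|\xi|^4)\hat k(\xi)^2d\xi=\frac{c_n^2}{64\pi\theta_1}.$$

Hence $\sigma^2\ge\{1+o(1)\}\pi\theta_1/c_n^2$ uniformly in the weights, and $\pi\theta_1/c_n^2=\{\pi\theta_0\theta_1/(8np_0)\}^{1/2}$. □

The conditions on $K$ hold for $2\theta_1|x|K_1(|x|)$, the covariance function of Stein's simulations, whose spectral density is $(2\theta_1/\pi)(1+|\omega|^2)^{-2}$.

## Appendix

We prove (4.3). Write $a=a_n$. Choose $\gamma>0$ and take $n$ so large that $M_n\ge n^\gamma$, $c_n^2\le n$ and $a\le1$. Consider the density of sites in a moving square,

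$$\rho(x)=a^{-2}\mu_n(x+(0,a]^2).$$

If $|x|\le M_n-1$, the corners of the square lie in $Q_n$, and inclusion–exclusion gives $|\rho(x)-1|\le4D_n/(p_0a^2)\le4a/p_0$. For all other $x$ we have $n^2\le(1+|x|)^{2/\gamma}$. Since $a^3\ge1/n$, we also have $1\le an^2$ and $0\le\rho(x)\le c_n^2/(p_0a^2)\le an^2/p_0$. Therefore, uniformly in $x$,

$$\rho(x)=1+O\big(a(1+|x|)^{2/\gamma}\big). \tag{A.1}$$

Now let $\mu=\mu_n$ and $d=2$, or let $\mu=\mu_n\times\mu_n$ and $d=4$. Put $U=(0,a]^d$ and $R(x)=a^{-d}\mu(x+U)$. Then $R$ is $\rho$ or a product of two copies of $\rho$, so in either case (A.1) gives

$$R(x)=1+O\big(a(1+|x|)^{4/\gamma}\big).$$

Each $w$ belongs to $x+U$ for a set of $x$ of volume $a^d$, and for these $x$ we have $|f(w)-f(x)|\le2af^*(x)$. By Fubini's theorem,

$$\int f\,d\mu=\int a^{-d}\!\int_{x+U}f(w)\,\mu(dw)\,dx=\int\{f(x)+O(af^*(x))\}R(x)\,dx=\int f(x)\,dx+O(a),$$

where the last step holds because $f^*$ is integrable against every polynomial. This is (4.3). □

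## REFERENCES

Abramowitz, M. and Stegun, I. (1965). *Handbook of Mathematical Functions*, Dover, New York.

Divol, V. (2021). A short proof on the rate of convergence of the empirical measure for the Wasserstein distance, arXiv:2101.08126.

Furrer, E. M. and Nychka, D. W. (2007). A framework to understand the asymptotic properties of kriging and splines, *J. Korean Statist. Soc.*, **36**, 57–76.

Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences, arXiv:1807.02582.

Kleiber, W. and Nychka, D. W. (2015). Equivalent kriging, *Spatial Statistics*, **12**, 31–49.

Matheron, G. (1973). The intrinsic random functions and their applications, *Adv. in Appl. Probab.*, **5**, 439–468.

Proinov, P. D. (1988). Discrepancy and integration of continuous functions, *J. Approx. Theory*, **52**, 121–131.

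Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method, *Ann. Statist.*, **12**, 898–916.

Sollich, P. and Williams, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression, *Advances in Neural Information Processing Systems*, **17**, 1313–1320.

Stein, M. L. (1991). A kernel approximation to the kriging predictor of a spatial process, *Ann. Inst. Statist. Math.*, **43**, 61–75.
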